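# Approximation Schemes for Box Packing: Free Rotations and Near-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two results on packing boxes into the minimum number of bins. First, fix any dimension, any bounded bin, any set of permitted rotations (for instance, all of them) and any $\epsilon>0$. Then there exists a polynomial time algorithm that packs boxes into at most OPT bins, each scaled by $1+\epsilon$. The proof is nonconstructive: the algorithm uses a finite table whose existence follows from compactness. Second, the scaling cannot be dropped, even for rectangles arbitrarily close to the $1/2\times1/2$ square. For a small absolute constant $\delta>0$, it is NP-hard to tell whether $4n$ such rectangles have an axis-parallel packing in $n$ unit squares or need more than $(1+\delta)n$. These results address the two problems that close the 2004 paper of Correa and Kenyon.

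## 1 Introduction

Geometric bin packing has approximation schemes of two kinds, both found in the work of Correa and Kenyon [11] (see also [4]). For cubes of fixed dimension, $(1+\epsilon)\mathrm{OPT}+1$ unit bins can be achieved in polynomial time. For axis-parallel rectangles, OPT bins can be achieved if their sides are enlarged to $1+\epsilon$. Correa and Kenyon ended with two questions on the reach of these theorems. Does the second extend to higher dimensions? And how well can we pack rectangles that are almost squares of side $1/2$?

Axis-parallel packing is already difficult to analyze in three dimensions, where thin items of different orientations can interweave. For example, Kar, Khan and Rau [17] obtain an asymptotic scheme for the smallest bounding box, but their absolute ratio is $3+\epsilon$. Less is known when items can be rotated freely. Alt and Scharf [2] give constant factors for smallest containers in three dimensions. Merino and Wiese [19] pack convex polygons optimally into an enlarged square knapsack in quasi-polynomial time. Schemes also exist for balls [20] and for translates of certain other shapes [24].

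Let $B\subset\mathbb R^d$ be bounded and let $G$ be a set of rotations. A list of boxes *fits* in $B$ if, after rotating each box by an element of $G$ and translating it, the boxes lie in $B$ and have disjoint interiors. Let $\mathrm{OPT}(I)$ be the least number of parts in a partition of $I$ into lists that fit in $B$. Our first result covers all of these models.

**THEOREM 1.1.** *Fix $d$, $B$, $G$ and $\epsilon>0$. There exists a polynomial time algorithm which, given a list $I$ of $d$-dimensional boxes with rational sides, each of which fits in $B$, packs $I$ into at most $\mathrm{OPT}(I)$ copies of $(1+\epsilon)B$.*

The question in [11] is the case of a cubic bin with no rotations. The theorem also covers arbitrarily thin rods and plates at arbitrary angles, including those that fit only along a diagonal of the bin. It is an existence theorem, like the applications of graph minors by Fellows and Langston [14]. The algorithm contains a finite table that depends on $d,B,G,\epsilon$, and we give no way of computing that table.

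Without enlargement, rectangle packing has an asymptotic $1.406$-approximation [5] but no asymptotic scheme unless $P=NP$ [4]. Chlebík and Chlebíková [9] proved a lower bound of $1+1/2196$. These reductions encode constraints in sums of three or more side lengths, which is impossible when all sides exceed $1/3$. Correa and Kenyon singled out that case. They considered $2n$ slightly tall and $2n$ slightly wide rectangles with sides near $1/2$, and asked whether one can decide, exactly or approximately, if they fit in $n$ bins.

Call a rectangle *tall* if its width is below $1/2$ and its height is above $1/2$, and *wide* if the reverse holds. Our second result is the following.

**THEOREM 1.2.** *There is an absolute constant $\delta>0$ such that, for every rational $\eta\in(0,1/6)$, the following is NP-hard. Given $2n$ tall and $2n$ wide rectangles with all sides in $[1/2-\eta,1/2+\eta]$, distinguish the case in which they have an axis-parallel packing in $n$ unit squares from the case in which every such packing uses more than $(1+\delta)n$. This holds whether or not $90^\circ$ rotations are allowed.*

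So, unless $P=NP$, the asymptotic scheme for squares does not survive any fixed perturbation of their shape, even with only four items per bin. We do not compute $\delta$, and we do not claim to improve the constant of [9] for general rectangles.

Section 2 proves Theorem 1.1. The usual approach sets aside items of small total volume and packs them along the walls. This fails under free rotations, since a diagonal plate of negligible volume can cut the bin in two. We use the boxes of one list, slightly enlarged, as containers for another list, and show that finitely many lists provide containers for all the others. We never need to know what an optimal packing looks like.

Section 3 proves Theorem 1.2. Near-squares can only compare one number with another, so we reduce from formulas whose clauses respect a linear order of the variables. Section 4 proves the required hardness of such formulas, using the monotone expanders of Bourgain and Yehudayoff [8]. Section 5 discusses related problems.

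## 2 Packing Rotated Boxes

**2.1 Definitions and Preliminaries.** We identify a box with its vector of side lengths $a=(a_1,\dots,a_d)$, and write $a\le b$ for coordinatewise comparison. Apart from boundedness, we use only the following property of $B$ and $G$.

**OBSERVATION 2.1.** *Suppose a list fits in $B$. If all sides are multiplied by $\lambda$, it fits in $\lambda B$. If a box is replaced by boxes that can be packed inside it by translations, the new list still fits in $B$.*

In particular, a list that fits in $B$ also fits in $\lambda B$ for all $\lambda\ge1$. It is therefore enough to prove Theorem 1.1 with scaling factor $1+O(d\epsilon)$, for rational $\epsilon<1/(4d)$. Put
$$\rho=1+\epsilon,\qquad \theta=\epsilon/2^d,\qquad \kappa=(\epsilon\theta)^d,\qquad \lambda=\frac{1+4\epsilon}{1-2d\epsilon}.$$

The first lemma is the standard shelf argument [10].

**LEMMA 2.1.** *Let $1\le k\le d$. Any $k$-dimensional boxes with sides at most $\epsilon$ and total volume at most $v_k=1-2k\epsilon$ can be packed by translations into $[0,1]^k$ in polynomial time.*

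*Proof.* The case $k=1$ is clear. For $k>1$, sort the boxes by nonincreasing last side. Cut the list greedily into maximal consecutive groups whose bases have total volume at most $v_{k-1}$. By induction, each group can be packed as one layer. Every group except the last has base volume above $v_{k-1}-\epsilon$, and its boxes are at least as high as the next layer. Hence the total height is at most $\epsilon+v_k/(v_{k-1}-\epsilon)\le1$. ∎

**2.2 Slots.** A *slot* is a pair $(b,S)$, where $b$ is a box with positive rational sides and $S\subseteq\{1,\dots,d\}$. A box $a$ is *eligible* for this slot if $a\le b$ and $a_i\le\epsilon b_i$ for all $i\in S$. Its *load* is then $\prod_{i\in S}a_i/b_i$. The *capacity* of the slot is $1$ if $S=\emptyset$ and $\rho^2$ otherwise.

A collection of slots *accommodates* a list if the boxes can be assigned fractionally to slots for which they are eligible, with no total load exceeding a capacity. Shrinking the boxes of the list preserves this property.

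**LEMMA 2.2.** *Given such a fractional assignment, we can pack the list by translations into the boxes $\lambda b$ of the slots in polynomial time.*

*Proof.* We round as Shmoys and Tardos do [23]. In each slot, sort the assigned fractions by nonincreasing load of their boxes. Cut them into consecutive parts of total amount one, except that the last part may be smaller. This gives a fractional matching between boxes and parts that covers every box. So there is an integral matching on its support that does the same.

A slot with $S=\emptyset$ has at most one part, and so receives at most one box. In any other slot, the box matched to the first part has load at most $\epsilon$. Each later box has load at most the fractional load of the preceding part. The total is at most $\rho^2+\epsilon\le1+4\epsilon$. Now divide coordinate $i\in S$ by $\lambda b_i$ and apply Lemma 2.1 in the coordinates of $S$. ∎

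Say that $a$ is *thin for* $b$ if $a\le b$ and $a_i\le\epsilon\theta b_i$ for some $i$. This holds whenever $a\le b$ and $vol(a)\le\kappa\,vol(b)$.

**LEMMA 2.3.** *For every rational box $b$ there are slots, called its margin, that can be packed together with $b$ in $\rho b$. They accommodate any fractional collection of boxes that are thin for $b$ and have total volume at most $\kappa\,vol(b)$.*

*Proof.* For each nonempty $S$, create a slot with index set $S$, whose $i$th side is $\theta b_i$ for $i\in S$ and $b_i$ otherwise. Place $b$ in a corner of $\rho b$. Along each axis $i$ there remains a slab of thickness $\epsilon b_i$ on a facet of $b$. These slabs have disjoint interiors. Stack the slots with $\min S=i$ in the $i$th slab.

Assign a thin box $a$ to the slot with $S=\{i:a_i\le\epsilon\theta b_i\}$. It is eligible, and its load $\ell$ satisfies
$$\frac{vol(a)}{vol(b)}\ge\ell\,\theta^{|S|}(\epsilon\theta)^{d-|S|}\ge\kappa\ell .$$
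Thus the loads sum to at most one. ∎

**2.3 Finitely Many Templates.** A *template* is a finite collection of slots whose boxes fit in $\rho^2B$. The next lemma is the main step.

**LEMMA 2.4.** *Let $I_1,I_2,\dots$ be nonempty lists, each of which fits in $B$. Then some template accommodates infinitely many of them.*

*Proof.* Take a rational $D$ larger than the diameter of $B$, and let
$$\Lambda=\{D\rho^{-j}:j=0,1,\dots\}\cup\{0\},\qquad X=\Lambda^d.$$
Round all sides up to elements of $\Lambda$. It suffices to treat the rounded lists, which fit in $\rho B$.

The space $X$ is countable and compact, and the positive elements of $\Lambda$ are isolated. Since $\Lambda$ is well ordered by $\ge$, Dickson's lemma applies: every subset of $X$ has finitely many maximal points, and each of its points lies below one of them. For $p\in X$ and $t>0$, let
$$U_p(t)=\{x\in X:\ x_i=p_i\text{ if }p_i>0,\ \ x_i\le t\text{ if }p_i=0\}.$$
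These sets are both open and closed, and they shrink to $\{p\}$ as $t\to0$.

*Passing to a limit.* Let $\nu_n$ be the measure on $X$ that has mass $vol(a)$ at $a$ for each box $a$ of $I_n$, counted with multiplicity. The total masses are bounded. After passing to a subsequence, $\nu_n$ converges weakly to a measure $\nu$, and the supports converge in the Hausdorff metric to a set $K$. In particular, $\nu_n(U)\to\nu(U)$ whenever $U$ is open and closed.

Since $X$ is countable, $\nu$ is concentrated on $A=\{p:\nu(p)>0\}$. Let $A^*$ be the finite set of maximal points of $A$. Choose $\sigma>0$ such that $\sigma\le\nu(q)$ for all $q\in A^*$, and $\sigma\le vol(q)$ for those $q\in A^*$ with no zero coordinate. Choose a finite set $P$ with
$$A^*\subseteq P\subseteq A,\qquad \nu(X\setminus P)<\kappa\sigma/4.$$
Let $t>0$ be smaller than every positive coordinate of a point of $P$. The sets $U_p(t)$, $p\in P$, are then disjoint.

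*The template.* Fix $m$ so large that:

- **(a)** $\nu_m(U_p(t))>\nu(p)/\rho$ for all $p\in P$;
- **(b)** if $p\in P$ has no zero coordinate, then all $I_n$ with $n\ge m$ contain the same number of copies of $p$;
- **(c)** every point of $K$ lies below a box of $I_m$.

Condition (b) can be met because the integers $\nu_n(p)/vol(p)$ converge. For (c), note that $K$ has finitely many maximal points, and that every point of $X$ close enough to a given $p$ lies above $p$.

The template contains the margin of every box $b$ of $I_m$. If $b\in U_p(t)$ for some $p\in P$, it also contains the *main slot* $(b,\{i:p_i=0\})$. By Lemma 2.3 and Observation 2.1, these slots fit in $\rho^2B$.

Now choose $t'\in(0,t)$ such that $t'$ is at most $\epsilon\theta$ times the shortest side in $I_m$, and $\nu(U_p(t'))<\rho\,\nu(p)$ for all $p\in P$. We show that the template accommodates $I_n$ for all large $n$. There are three classes of boxes in $I_n$.

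**(i)** *Boxes $a\in U_p(t')$ with $p\in P$.* If $p$ has no zero coordinate, (b) gives each of them its own main slot. Otherwise, $a$ is eligible for the main slot of every $b\in I_m\cap U_p(t)$, with load $vol(a)/vol(b)$. Spread $a$ over these slots in proportion to $vol(b)$. Each slot receives load $\nu_n(U_p(t'))/\nu_m(U_p(t))$, which is at most $\rho^2$ for large $n$.

**(ii)** *Other boxes $a$ for which some $q\in A^*$ satisfies $a_i\le\max(q_i,t')$ for all $i$.* For large $n$, the boxes outside class (i) have total volume below $\kappa\sigma/4$. Choose one such $q$ for each $a$. Then $a\le b$ for every $b\in I_m\cap U_q(t)$. Moreover, $a$ is thin for $b$. If $q$ has a zero coordinate, this follows from the choice of $t'$. If it has none, then $b=q$ and $vol(a)<\kappa\sigma\le\kappa\,vol(b)$.

By (a), these boxes $b$ have total volume at least $\sigma/2$. Spread $a$ over their margins in proportion to $vol(b)$. Altogether, the margin of $b$ receives volume at most $\kappa\,vol(b)/2$.

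**(iii)** *All remaining boxes.* They lie in an open and closed set disjoint from $A$, so their total volume tends to zero. The set of points lying below some box of $I_m$ is open, and by (c) it contains $K$. So for large $n$, each remaining box lies below some $b\in I_m$, and we assign it to the margin of that $b$. Eventually the total volume of the class is below $\frac\kappa2\min_{b\in I_m}vol(b)$. Each of its boxes is then thin for its $b$, and Lemma 2.3 applies to classes (ii) and (iii) together. ∎

**COROLLARY 2.1.** *There are finitely many templates $T_1,\dots,T_s$ such that every list that fits in $B$ is accommodated by one of them.*

*Proof.* There are countably many templates, because slots have rational sides. Enumerate them. If the claim fails, then for each $n$ some list $I_n$ fits in $B$ but is accommodated by none of the first $n$ templates. This contradicts Lemma 2.4. ∎

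**2.4 The Algorithm.** The table consists of $T_1,\dots,T_s$ and one placement of each in $\rho^2B$.

(1) Introduce an integer variable $y_j\ge0$ for each template. Introduce a real variable $x_{a,\tau}\ge0$ for each box $a\in I$ and each slot $\tau$ of the table for which $a$ is eligible. Minimize $\sum_jy_j$ subject to
$$\sum_\tau x_{a,\tau}=1\quad(a\in I),\qquad \sum_a \mathrm{load}(a,\tau)\,x_{a,\tau}\le \mathrm{capacity}(\tau)\,y_j\quad(\tau\in T_j).$$

(2) Take $y_j$ copies of $T_j$, and divide each $x_{a,\tau}$ equally among the copies of $\tau$.

(3) Scale the stored placements by $\lambda$, and fill the slots using Lemma 2.2.

*Proof of Theorem 1.1.* Applying Corollary 2.1 to each bin of an optimal packing gives a solution of the program with value $\mathrm{OPT}(I)$. So the algorithm uses at most $\mathrm{OPT}(I)$ copies of $\lambda\rho^2B$, where $\lambda\rho^2=1+O(d\epsilon)$. The program has a constant number of integer variables and can be solved in polynomial time [18]. The position of each box is reported as one of the finitely many stored motions, together with a rational offset inside its slot. ∎

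## 3 Packing Near-Squares

**3.1 Definitions and Preliminaries.** From now on, packings are axis-parallel and $[M]=\{0,\dots,M-1\}$. Every rectangle has a short side in $(1/3,1/2)$ and a long side in $(1/2,2/3)$.

**LEMMA 3.1.** *A unit square holds at most four such rectangles. If it holds four, they have a cyclic order $r_1,\dots,r_4$ with*
$$\mathrm{short}(r_j)+\mathrm{long}(r_{j+1})\le1\quad\text{for all }j \text{ (indices modulo 4)}.\tag{3.1}$$
*Conversely, four rectangles that satisfy (3.1) and are alternately tall and wide fit without rotation.*

*Proof.* Tall rectangles all cross the horizontal midline. So there are at most two of them, and they are horizontally separated. Similarly, there are at most two wide ones, and they are vertically separated.

Suppose there are two of each. A wide rectangle cannot be horizontally separated from both tall ones, because any three widths sum to more than one. Likewise, a tall rectangle cannot be vertically separated from both wide ones. All four tall–wide pairs must be separated. Hence each rectangle has exactly one horizontal and one vertical separation from rectangles of the other kind. Following these separations alternately gives (3.1).

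For the converse, let $r_1$ be tall, and put $r_1,\dots,r_4$ in the lower left, lower right, upper right and upper left corners. Consecutive rectangles do not overlap by (3.1). Opposite ones do not overlap because their short sides are below $1/2$. ∎

A CNF formula on the variables $[N]$ is *$(t,w)$-ordered* if every clause is a sequence of $w$ literals and the clauses are divided into $t$ types with two properties:

- Within a type, the sign of the literal in each position is fixed.
- The clauses of a type are listed so that, in every position, the variable strictly increases along the list.

Thus each variable occurs in at most $tw$ clauses. The following is proved in Section 4.

**PROPOSITION 3.1.** *There are constants $t,w$ and $\gamma>0$ for which it is NP-hard to distinguish satisfiable $(t,w)$-ordered formulas from those in which every assignment falsifies at least $\gamma N$ clauses.*

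**3.2 The Reduction.** We use tori glued along faces, in the style of Holyer [16].

**The Torus.** Let $Z$ be the $L\times L$ toroidal grid, where $L$ is a large even constant. Color its faces black and white as on a chessboard, and orient the edges clockwise around the black faces. Every face is then a directed 4-cycle, and every 4-cycle is a face. Each arc lies on one face of each color.

For each type $\tau$ and position $i\in\{1,\dots,w\}$, choose a face $P_{\tau,i}$, called a *port*. It is black if the literal in that position is positive, and white otherwise. Choose the ports at pairwise distance at least five. Label the *corners* of each port $0,1,2,3$ along its orientation, starting from a vertex with even coordinate sum. All other vertices are *plain*. A plain vertex has at most one corner among its neighbors, and an arc that joins two corners belongs to a port.

**Tracks and Levels.** Partition the vertices of $Z$ into *tracks*, numbered $0,\dots,R-1$. Each plain vertex forms its own track. For each type and label, the $w$ corners with that type and label form one track.

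Consider a port $P=P_{\tau,i}$ and a variable $v$. Let $k$ be the number of clauses of type $\tau$ whose $i$th variable is at most $v$. Define
$$f_P(v)=\begin{cases}k(w+1)N&\text{if $v$ is the $i$th variable of a clause of type $\tau$,}\\ k(w+1)N+iN+v&\text{otherwise.}\end{cases}$$
This function is strictly increasing, and its values are less than $C=(N+1)(w+1)N$. For $i\ne i'$, we have $f_{P_{\tau,i}}(v)=f_{P_{\tau,i'}}(v')$ exactly when $v$ and $v'$ occupy positions $i$ and $i'$ of the same clause of type $\tau$.

The *offset* of a pair $(u,v)$ is $v$ if $u$ is plain, and $f_P(v)$ if $u$ is a corner of $P$. Its *level* is
$$g(u,v)=1+C\cdot\mathrm{track}(u)+\mathrm{offset}(u,v)\in\{1,\dots,RC\}.$$

**The Rectangles.** For every arc $e=(u,u')$ and every variable $v$, create a rectangle $r(e,v)$ with *tail* $g(u,v)$ and *head* $g(u',v)$. Its sides are
$$\mathrm{long}=\frac12+\eta\,\frac{\mathrm{tail}}{RC},\qquad \mathrm{short}=\frac12-\eta\,\frac{\mathrm{head}}{RC}.$$
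It is wide if $u$ has even coordinate sum, and tall otherwise. Condition (3.1) becomes
$$\mathrm{head}(r_j)\ge\mathrm{tail}(r_{j+1}).\tag{3.2}$$
For a face $F$, let $r(F,v)$ denote the four rectangles of its arcs. They fit in one bin.

If a clause of type $\tau$ has variables $v_1,\dots,v_w$, then the $w$ quadruples $r(P_{\tau,i},v_i)$ are identical. *For each clause, delete one of these copies.*

There are no other coincidences among the rectangles. For port arcs this follows from the properties of $f_P$. If $e$ has a plain end $u$, the level of that end determines $u$ and $v$, and the track of the other end then determines $e$.

If the formula has $M\le tN$ clauses, we are left with $2n$ tall and $2n$ wide rectangles, where $n=L^2N/2-M$.

**3.3 Analysis of Correctness.**

**LEMMA 3.2.** *If the formula is satisfiable, the rectangles fit in $n$ bins without rotation.*

*Proof.* Use the bins $r(F,v)$ for all black faces $F$ if $v$ is true, and for all white faces if $v$ is false. This packs the rectangles as they were before the deletions. Every clause has a true literal, and the quadruple of its port is one of these bins. Remove one such bin for each clause. ∎

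Now consider any packing, with $90^\circ$ rotations allowed. Call a bin *regular* if it holds four rectangles, cyclically ordered to satisfy (3.2), such that the head of each lies in the same track as the tail of the next.

**LEMMA 3.3.** *The contents of every regular bin equal $r(F,v)$ for some face $F$ and variable $v$.*

*Proof.* Write the rectangles as $r(e_j,v_j)$, $j=1,\dots,4$. Each of the four junctions lies in a plain track or a corner track. At a plain junction, the two arcs meet at an actual vertex of $Z$, and (3.2) gives $v_j\ge v_{j+1}$. Their other ends are distinct neighbors of that vertex, so they are not both corners. This leaves three cases.

**(i)** *There is at most one corner junction.* The arcs form a walk of length four whose ends lie in the same track. Distinct vertices of a track are at distance at least five, so the walk is closed and is a face. At a fixed vertex the level increases strictly with the variable. Hence $v_1\ge v_2\ge v_3\ge v_4\ge v_1$, and all four are equal.

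**(ii)** *There are exactly two corner junctions, and they are consecutive.* We may assume that they are the ends of $e_4$. Then $e_1e_2e_3$ is a walk whose ends are corners, necessarily of a single port $P$, and $v_1\ge v_2\ge v_3$. The arc $e_4$ lies on a port of the same type, so the corresponding arc of $P$ closes the walk to a face $F$. Both ends of $r(e_4,v_4)$ have the same offset $\mu$, and (3.2) gives $f_P(v_3)\ge\mu\ge f_P(v_1)$. Hence $v_1=v_2=v_3$ and $\mu=f_P(v_1)$. The bin is $r(F,v_1)$.

**(iii)** *All four junctions are corner junctions.* The arcs lie on ports of one type and have consecutive labels. Each rectangle has the same offset at both ends, so (3.2) makes all offsets equal. The bin is $r(P,v_1)$, where $P$ is the port containing $e_1$. ∎

Call a rectangle *stray* if its bin is not regular.

**LEMMA 3.4.** *A packing into at most $(1+\delta)n$ bins has at most $60\delta Rn$ stray rectangles.*

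*Proof.* Suppose that $k$ bins are full, meaning that they hold four rectangles. Then $4n\le4k+3((1+\delta)n-k)$. So at most $12\delta n$ rectangles lie outside the full bins.

Define the *gain* of a rectangle as the track number of its head minus that of its tail. The gains sum to zero, since they do so on each copy of $Z$ and on each deleted quadruple. By (3.2), a full bin has nonnegative total gain, and this total is at least one if the bin is not regular. Every rectangle has gain greater than $-R$. Hence at most $12\delta Rn$ full bins are not regular. The number of stray rectangles is at most $12\delta n+48\delta Rn$. ∎

*Proof of Theorem 1.2.* Suppose the rectangles are packed in at most $(1+\delta)n$ bins. Call a variable $v$ *spoiled* if some stray rectangle equals $r(e,v)$ for some $e$. Each stray rectangle spoils at most $w$ variables.

Let $v$ be unspoiled, and let $e$ be an arc that lies on no port. There is a single copy of $r(e,v)$, and it lies in a regular bin. By Lemma 3.3, exactly one of the two faces $F$ at $e$ has $r(F,v)$ as a bin. The faces that are not ports are connected to each other through such arcs, because the ports are far apart. So among these faces, the ones used for $v$ are exactly those of one color. Set $v$ to true if that color is black, and to false if it is white. Set the spoiled variables arbitrarily.

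Suppose a falsified clause of type $\tau$ has only unspoiled variables $v_1,\dots,v_w$. Let $F_i$ be the face across the arc $0\to1$ of $P_{\tau,i}$. The $i$th literal is false, so $r(F_i,v_i)$ is a bin. These are $w$ distinct bins, and each contains a copy of the same port rectangle. But the instance has only $w-1$ copies of it, a contradiction.

Every falsified clause therefore contains a spoiled variable. Since $R\le L^2$, the number of falsified clauses is at most
$$tw\cdot w\cdot60\delta Rn\le30\,\delta\,tw^2L^4N.$$
For $\delta=\gamma/(31tw^2L^4)$, which does not depend on $\eta$, this is less than $\gamma N$. The theorem follows from Lemma 3.2 and Proposition 3.1. ∎

## 4 Hardness of Ordered Formulas

We follow the algebraic route to the PCP theorem [3], keeping track of the order of the variables at each step.

**4.1 Definitions and Preliminaries.** Products of ordered sets are ordered lexicographically. A permutation is *$p$-monotone* if its domain is partitioned into at most $p$ *pieces*, on each of which it is increasing. The following facts are immediate, and they give the pieces explicitly.

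**OBSERVATION 4.1.** *Cyclic shifts of $[M]$ are 2-monotone. Inversion preserves the number of pieces, and composition at most multiplies the numbers of pieces. If $\sigma$ is $p$-monotone and every $\pi_j$ is $p'$-monotone, then $(j,v)\mapsto(\sigma(j),\pi_j(v))$ is $pp'$-monotone.*

A *$p$-monotone system* has an ordered set $V$ of variables, an alphabet $\Sigma$, an arity $q$, and $m$ *families* of constraints. Family $j$ has $p$-monotone permutations $\pi_{j,i}$ of $V$, for $i\in[q]$, and a relation $R_{j,v}\subseteq\Sigma^q$ for each $v\in V$. Constraint $(j,v)$ requires the *view* $(x(\pi_{j,i}(v)))_{i\in[q]}$ of the assignment $x$ to lie in $R_{j,v}$.

The *defect* of the system is the minimum, over assignments, of the average relative Hamming distance from a view to its relation. The distance to an empty relation is one.

We use three published results.

**(E) Monotone expanders** [8]. *There are constants $D$ and $c\in(0,1]$ such that, for every $M$, one can construct in time polynomial in $M$ some 2-monotone permutations $\sigma_1,\dots,\sigma_D$ of $[M]$ with $\sum_k|\sigma_k(A)\setminus A|\ge c|A|$ whenever $|A|\le M/2$.*

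The construction in [8] gives increasing partial injections. We complete each one by mapping the complement of its domain increasingly onto the complement of its range. Adding a cyclic shift takes care of bounded $M$.

**(L) Low degree test** [15, Theorem 13]. *There is a constant $C_0$ such that the following holds for every finite field $F$ with $|F|\ge C_0\Delta$. Suppose the restrictions $t\mapsto f(x+ty)$ of $f:F^s\to F$, for uniform $x,y$, have average distance at most $\beta\le1/10$ from polynomials of degree at most $\Delta$. Then $f$ is within distance $2\beta$ of a polynomial of total degree at most $\Delta$.*

**(T) Assignment testers** [6, 12]. *For every $\beta>0$ there are a constant $q_0$ and a polynomial time algorithm that turns a Boolean circuit into a list of tests. Each test reads $q_0$ bits among the inputs and some auxiliary bits. Every accepted input extends to an assignment that passes all tests. If an input is at relative distance at least $\beta$ from every accepted input, each of its extensions fails at least half of the tests.*

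**4.2 Reducing the Number of Families.** The next lemma uses the expander replacement of [21]. Dvir and Wigderson [13] observed that replacement products preserve monotonicity.

**LEMMA 4.1.** *A $p$-monotone system of defect $\alpha$ can be turned into a $2p^2$-monotone system of arity two with $2D$ families, variables $W=[m]\times[q]\times V$ and alphabet $\Sigma^q$. The first permutation of each family is the identity. Satisfiability is preserved, and every assignment violates at least a fraction $c\alpha/(2D)$ of the new constraints.*

*Proof.* The variable $(j,i,u)$ is meant to hold the view of constraint $(j,v)$, where $v=\pi_{j,i}^{-1}(u)$. Its $i$th entry is its *opinion* on $u$. For each $k\le D$ we create two families.

- The first uses (E) on $[q]$. It requires $(j,i,\pi_{j,i}(v))$ and $(j,\sigma_k(i),\pi_{j,\sigma_k(i)}(v))$ to hold the same member of $R_{j,v}$.
- The second uses (E) on $[m]\times[q]$. It requires $(j,i,u)$ and $(\sigma_k(j,i),u)$ to have the same opinion.

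Monotonicity follows from Observation 4.1, and satisfiability is clearly preserved.

Given a new assignment, let $x(u)$ be a most frequent opinion on $u$. Let $y(j,v)$ be a most frequent value among the $q$ variables of constraint $(j,v)$. Let $W_1$ be the set of variables whose value differs from their $y(j,v)$ or lies outside $R_{j,v}$. Let $W_2$ be the set of variables whose opinion differs from $x$.

Within any of these groups, a class with a common value or opinion other than the chosen one makes up at most half of the group, so (E) applies to it. A variable whose value is outside its relation violates all $D$ constraints of the first kind that start at it. Hence at least $c(|W_1|+|W_2|)$ constraints are violated.

If $y(j,v)\notin R_{j,v}$, all $q$ variables of $(j,v)$ lie in $W_1$. Otherwise, the view of $x$ differs from $y(j,v)$ only at positions whose variables lie in $W_1\cup W_2$. Thus $|W_1|+|W_2|\ge\alpha|W|$, while there are $2D|W|$ constraints. ∎

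**4.3 A Cyclic System.**

**LEMMA 4.2.** *From a graph on $T$ vertices, with $T$ sufficiently large, one can construct in polynomial time a 2-monotone system that is satisfiable if the graph is 3-colorable, and has defect at least $1/200$ otherwise. Its arity, the bit length of its symbols, and the size of circuits for its relations are all $(\log T)^{O(1)}$.*

*Proof.* For $z=iT+j$ with $i,j\in[T]$, let $b_z$ be a pair of colors, intended as the colors of $i$ and $j$. The *conditions at $z$* are:

- $b_z$ and $b_{z+1}$ have the same first color if $j<T-1$;
- $b_z$ and $b_{z+T}$ have the same second color if $i<T-1$;
- the two colors of $b_z$ are equal if $i=j$, and different if $ij$ is an edge.

All conditions can be met exactly when the graph is 3-colorable.

*Fields.* Let $h$ be the least power of two that is at least $\log_2T$. Let $s$ be the least positive integer not divisible by 7 with $h^s>2T^2$. Then $2\le s\le h$ and $h^s=T^{O(1)}$. Take fields $H\subset F\subset E$ of sizes $h$, $Q=h^7$ and $Q^s$.

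Since $\gcd(s,7)=1$, an $H$-basis of the subfield of size $h^s$ is also an $F$-basis of $E$. In this basis $E=F^s$, the subfield is $H^s$, and multiplication by a fixed element is linear. (We borrow this device from Shaltiel and Umans [22].) Let $\omega$ generate the multiplicative group of the subfield, and identify the nine color pairs with a set $S\subset F$.

*Equations.* Interpolate a polynomial $P(y;a,b,c)$ of degree less than $h$ in each $y_i$ and at most 8 in each of $a,b,c$. On $H^s\times S^3$, it equals 1 if $y=\omega^z$ with $z\in[T^2]$ and $(a,b,c)$ violates a condition at $z$, and it equals 0 otherwise. Write $Z_A(\xi)=\prod_{a\in A}(\xi-a)$. For a map $\Phi=(f,g_1,\dots,g_s,g'_1,\dots,g'_s):E\to F^{2s+1}$, consider the equations
$$Z_S(f(y))=\sum_iZ_H(y_i)g_i(y),\qquad P\big(y;f(y),f(\omega y),f(\omega^Ty)\big)=\sum_iZ_H(y_i)g'_i(y).\tag{4.1}$$
If they hold on $H^s$, then $b_z=f(\omega^z)$ meets all conditions.

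Conversely, given a coloring, take $f$ of degree at most $sh$ with $f(H^s)\subseteq S$ and $f(\omega^z)=b_z$. Both left sides vanish on $H^s$ and have degree at most $\Delta=25sh$. Dividing successively by the $Z_H(y_i)$, as in [7], gives a map $\Phi$ of degree at most $\Delta$ that satisfies (4.1) everywhere.

*The system.* The variables are the nonzero elements of $E$, ordered by discrete logarithm. The alphabet is $F^{2s+1}$. There is one family for each $\xi\in E\setminus F$. Constraint $(\xi,x)$ reads three rows of points,
$$\zeta(1+t\xi)x\quad(t\in F),\qquad\text{for }\zeta=1,\ \omega,\ \omega^T.$$
For fixed $\xi,\zeta,t$, this is a cyclic shift of the variables. The constraint requires each row to be a polynomial map of degree at most $\Delta$ in $t$, and the entries at $t=0$ to satisfy (4.1) with $y=x$. A circuit for it can have the values $Z_H(x_i)$ and the coefficients of $P(x;\cdot,\cdot,\cdot)$ built in, so the size bounds hold. A coloring gives a satisfying assignment.

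*Soundness.* Suppose the views of $\Phi$ have average distance $\alpha\le1/200$ from their relations. Define $\Phi(0)$ arbitrarily. The pair $(x,\xi x)$ is uniform among linearly independent pairs, which are a $1-o(1)$ fraction of all pairs. So the restrictions of $\Phi$ to lines have average distance at most $\beta=3\alpha+o(1)$ from maps of degree at most $\Delta$.

By (L), for each linear functional $\ell$ on the alphabet, $\ell\circ\Phi$ is within $2\beta$ of a polynomial $\Psi_\ell$ of degree at most $\Delta$. The polynomial $\Psi_{a\ell+\ell'}-a\Psi_\ell-\Psi_{\ell'}$ vanishes on at least a fraction $1-6\beta>\Delta/Q$ of the points, so it is zero. Hence $\Psi_\ell=\ell\circ\Psi$ for a single map $\Psi$ of degree at most $\Delta$. A random $\ell$ distinguishes two different symbols with probability at least $1/2$, so $\Phi$ and $\Psi$ are within distance $4\beta$.

Each position of a random view is a uniform nonzero point. Therefore the views of $\Psi$ have average distance at most $13\alpha+o(1)$ from their relations. A view of $\Psi$ that is not in its relation has distance at least $(Q-\Delta)/(3Q)\ge1/4$ from it, because all rows involved have degree at most $\Delta$. So $\Psi$ satisfies (4.1) at a fraction at least $1-52\alpha-o(1)>1/2$ of the points. These equations have degree at most $25\Delta=o(Q)$. They therefore hold everywhere, and the graph is 3-colorable. ∎

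**4.4 Reducing the Alphabet.** We need a code in which every message bit can be read from every translate of a short pattern. The building block is a multiplication code of the kind studied in [1].

**LEMMA 4.3.** *Fix $r$. For every $k$ there are a product $A$ of $r$ cyclic groups, with $|A|=2^{O(r^2k)}$, and explicit offsets $a(i,e)\in A$, for $i\in[k]^r$ and $e\in\{0,1\}^r$, with the following property. Every array of bits $(b_i)_{i\in[k]^r}$ has an encoding $Y:A\to[2^{r+1}]$ such that, for all $i$ and all $z\in A$, a fixed rule recovers $b_i$ from the $2^r$ symbols $Y(z+a(i,e))$.*

*Proof.* First encode a row $b_0,\dots,b_{k-1}\in[u]$. Let
$$\phi=\sum_i2b_i(2u)^{-i-1},\qquad Y(z)=\lfloor2u\phi z\rfloor\bmod 2u .$$
This depends only on $z$ modulo $(2u)^k$. Modulo $2u$, the number $2u\phi\cdot(2u)^i$ equals $2b_i$ plus a number in $[0,1)$. So for every $z$, the difference $Y(z+(2u)^i)-Y(z)$ is $2b_i$ or $2b_i+1$ modulo $2u$, and it determines $b_i$.

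Apply this encoding to all rows along the first axis of the array, then along the second, and so on. Each stage doubles the alphabet. For any choice of $z_l$, an entry present before stage $l$ is recovered from two entries present after it. Undoing the $r$ stages reads $2^r$ symbols. ∎

*Proof of Proposition 3.1.* We reduce from 3-colorability. Lemmas 4.2 and 4.1 give an 8-monotone system on a set $W$, with $2D$ families and a constant gap. Constraint $(j,v)$ relates $v$ to $\pi_j(v)$. Its symbols and circuits have size $(\log T)^{O(1)}$.

*Composition.* Encode the symbols with an explicit binary linear code of polynomial length and constant relative distance $\beta_0$. For each constraint, consider the circuit which checks that its two inputs are codewords whose symbols satisfy the relation. Apply (T) to it with $\beta=\beta_0/4$. Repeat the lists of tests cyclically so that all have the same length $J=(\log T)^{O(1)}$.

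Give each $v$ a *block* of $(\log T)^{O(1)}$ bits, holding its codeword and the auxiliary bits of the constraints $(j,v)$. After adding dummy reads, test $(j,l,v)$, for $l\in[J]$, reads $q_0$ bits from the block of $v$ and $q_0$ bits from the block of $\pi_j(v)$.

Satisfiability is preserved. In the other direction, decode each word to a nearest codeword. If the decoded symbols violate a constraint, the input to its circuit is at distance at least $\beta_0/4$ from every accepted input. At least a quarter of its $J$ tests then fail. So if the graph is not 3-colorable, every assignment fails at least a constant fraction $\gamma_1>0$ of all tests.

*Encoding the blocks.* Let $k=\lceil\log_2T\rceil$, and choose a constant $r$ such that a block has at most $k^r$ bits. Encode every block by Lemma 4.3. The new variable set is $W\times A$, which has polynomial size, and the alphabet is $[2^{r+1}]$.

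There is one family for each pair $(j,l)$. Its constraint at $(v,z)$ performs test $(j,l,v)$, decoding each required bit from the translate $z$. The arity is the constant $q=2^{r+1}q_0$. Each position is read through a map
$$(v,z)\mapsto(\pi(v),\,z+a_v),$$
where $\pi$ is the identity or $\pi_j$, and $a_v$ does not depend on $z$. By Observation 4.1, this is a $2^{r+3}$-monotone permutation.

Satisfiability is again preserved. Now take any assignment of the new variables. For each fixed $z$, the bits decoded at $z$ form an assignment of the old blocks. So if the graph is not 3-colorable, at least a fraction $\gamma_1$ of the new constraints is violated, and the defect is at least $\gamma_1/q$.

*The formula.* Apply Lemma 4.1 once more. We obtain a system of arity two on a set $W'$ in which the gap, the alphabet, the number of families and the number of pieces are all constant. Its symbols are the strings of $u$ bits, for some constant $u$.

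Take $W'\times[u]$ as the Boolean variables. For each constraint and each pair of symbols that it forbids, write the clause of $w=2u$ literals that excludes this pair. The type of the clause records the family $j$, the piece of its permutation $\pi_j$ that contains $v$, and the forbidden pair.

Within a type, the signs are fixed, and the variables $(v,i)$ and $(\pi_j(v),i)$ strictly increase with $v$. So the formula is ordered. Falsified clauses correspond one to one to violated constraints, which gives a constant $\gamma>0$. ∎

## 5 Concluding Remarks and Related Problems

The table of Section 2 also serves other objectives. Suppose the boxes have profits and $k$ bins are available. In the program, require $\sum_jy_j\le k$ and $\sum_\tau x_{a,\tau}\le1$, and maximize the profit. Choosing a matching of maximum profit in Lemma 2.2 then achieves at least the optimal profit in enlarged bins.

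One can also approximate the smallest cube that holds $n$ freely rotated boxes. If $a$ is the longest side in the list, the optimal cube has side between $a/d$ and $na$. Running the program at geometrically spaced scales gives a $(1+\epsilon)^2$-approximation of that side. Like Theorem 1.1, both statements are for fixed $d$ and $\epsilon$ and are nonconstructive.

Correa and Kenyon also asked whether one can decide if their $4n$ rectangles fit, without rotation, in $1.1n$ bins. As a decision problem this is NP-hard. Start with a large instance from Section 3, and add at most eight packable quadruples so that 9 divides $n$. It remains NP-hard to decide whether $n$ bins suffice.

Now add $2n/9$ tall and $2n/9$ wide *blockers*, with head $1/2$ and tail $RC+1$. A blocker cannot share a bin with a rectangle of the opposite orientation, so its bin holds at most two items. Give weight $1/2$ to each blocker and $1/4$ to each other rectangle. Every bin has weight at most one, with equality only for two blockers or four other rectangles. The new list has $4n'$ items, where $n'=10n/9$, and total weight $11n/9=1.1n'$. It fits in $1.1n'$ bins exactly when the old list fits in $n$.

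Three questions remain open. Is the promise problem of $n$ versus $1.1n$ bins solvable in polynomial time? Can the table of Theorem 1.1 be computed from $d$ and $\epsilon$ when the bin is a cube and all rotations are allowed? And does Theorem 1.1 hold for freely rotated convex bodies? Our proof uses the fact that thin boxes almost fill a thicker box of the same length, and this already fails for round rods.
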